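\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\title{Model-assisted estimation with a budget of fits:\\
minimax variance and interval length for black-box learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The algorithm that assists a survey estimator may be fitted once, on one training subsample, or many times, as in cross-fitting and partition averaging. We study what $B$ fits can guarantee. The sample is simple random, with size $n$ and vanishing sampling fraction $n/N$. The algorithm is a black box, known only to have out-of-sample residual variance at most $1/h(f)$ when trained on a fraction $f$ of the sample, with $h$ bounded and nondecreasing. For continuous concave $h$ and odd $B$, the minimax mean squared error for the total, over all procedures including biased and adaptive ones, is asymptotically
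\[
\frac{N^2}{n}\cdot\frac{B+1}{2B}\,\min_{f\ge (B-1)/(2B)}\frac{1}{(1-f)h(f)} .
\]
An exactly unbiased cyclic design attains this value, and the lower bound holds for every $B$. Intervals that must be valid for every algorithm with bounded mean residual kurtosis follow a different law. Let $n\to\infty$ and then let the error level $\alpha$ tend to zero, with at most $\alpha^{-o(1)}$ fits. For every $h$, concave or not, nested training sets then give the shortest intervals to first order. For an algorithm whose accuracy is guaranteed from one third of the sample onward, three fits recover the full-sample variance, whereas intervals of full-sample length need at least $\alpha^{-1/3+o(1)}$ fits.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A model-assisted estimator of a total $Y=\sum_{k\in U}y_k$ adds up predictions over the population and corrects them with weighted residuals from a probability sample $s$,
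\[
\hat Y=\sum_{k\in U}\hat m(\mathbf x_k)+\sum_{k\in s}\frac{y_k-\hat m(\mathbf x_k)}{\pi_k}
\]
\citep{sarndal1992,breidt2017}. With a flexible learner, a unit that has been used to fit $\hat m$ no longer supplies a trustworthy residual. The sample must therefore be divided between training and correction. The usual way to limit the resulting loss is to divide it several times and refit.

\citet{riano2026} takes the opposite starting point. A production system with an expensive learner fits it once, so she represents the training subsample as a second phase of sampling and studies the estimator from one realized partition. She shows that an average over $B$ independent partitions has variance $V_1+E_p(V_2)/B$. Her paper leaves two questions for later work: how the available methods compare in precision and coverage when given the same number of fits, and how the training fraction should be chosen. \citet{sanguiao2021} had also listed the efficient choice of subsampling scheme and training size as open.

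Existing methods spend their fits in three ways. The first is to average over partitions. The subsampling Rao--Blackwell estimator of \citet{sanguiao2021} is exactly design-unbiased for any learner, and it is approximated by repeating the split.

The second is to rotate folds \citep{chernozhukov2018}. For surveys, \citet{dagdoug2026} and \citet{an2026} prove equivalence with an oracle estimator when the out-of-fold predictions converge to a fixed rule. For independent data, \citet{fava2026} replaces convergence by stability and locality conditions, and uses further refits to estimate the correlation between folds.

The third is to order the sample and assess each part with a rule trained on the earlier parts. This idea appears in the ordered estimators of \citet{raj1956}, in progressive validation \citep{blum1999} and in online one-step estimation \citep{luedtke2016}. It needs no stability, but its first rules are trained on few units.

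Comparing these methods with one another would not show whether some other use of the same fits is better. That requires a lower bound over all procedures. The bound of \citet{godambe1965} does not involve a learner. The minimax results of \citet{blanchet2023} and \citet{gu2026} concern rates of convergence over function classes, and those of \citet{nachum2026} concern the cross-validation estimator of risk. \citet{kim2023} show that refits have little power to test stability when data are limited. We know of no earlier result that gives the best attainable variance or interval length as a function of the number of fits.

We obtain such results for simple random sampling with a vanishing sampling fraction. The learner is a black box about which only a learning curve is known, and performance is the worst case over populations and learners with that curve. There are three main findings.

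First, suppose that the reciprocal $h$ of the learning curve is continuous and concave, as it is for the curves $\sigma^2+af^{-\beta}$ with $0<\beta\le1$. For odd $B$ we find the minimax mean squared error, including its constant (Theorem~\ref{thm:var}). It is $(B+1)/(2B)$ times the variance of a single split, at the best training fraction that is at least $(B-1)/(2B)$. The lower bound covers every $B$ and every adaptive choice of training sets. It rests on the inertia argument that \citet{graham1971} used for decompositions of a complete graph into complete bipartite graphs.

Second, consider intervals that are valid for all learners with bounded mean residual kurtosis. For the same concave curves, nested training sets come within a factor $2/\sqrt3$ of the minimax length at every level and every budget. They are exactly minimax when $B=1$ or $h$ is affine (Theorem~\ref{thm:fixed}).

Third, as the error level $\alpha$ tends to zero, nested training sets become minimax for \emph{every} bounded nondecreasing $h$, provided $\log B=o(\log(1/\alpha))$ (Theorem~\ref{thm:high}). In this regime the gain in variance from reusing training units cannot be converted into a shorter valid interval. If the learner's guarantee is flat from some training fraction onward and absent below it, a single partition is already optimal to first order.

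The contribution lies in the lower bounds and in the constants that they identify. The procedures attaining them are assembled from known parts.

Section~\ref{sec:setup} defines procedures with a budget of fits, and Section~\ref{sec:estimators} describes two of them. Sections~\ref{sec:variance} and~\ref{sec:intervals} treat variance and intervals. Section~\ref{sec:discussion} lists the limitations. All proofs are in the Appendix.

\section{Setup and the budget of fits}
\label{sec:setup}

\subsection{Population, design, and prediction algorithms}

The population is $U=\{1,\dots,N\}$. The values $y_k$ are fixed real numbers, and the auxiliary vectors $\mathbf x_k$ are known and distinguish the units. The sample $s$ is a simple random sample without replacement (SRSWOR) of size $n$. For a vector $e$ and a set $D$, write $\bar e_D$ for the mean of $e$ over $D$, and $S^2(e;D)$ for its variance with divisor $|D|-1$.

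An algorithm $\mathcal A$ maps the data on a training set $A\subset U$ to predictions $\hat m_A(\mathbf x_k)$, $k\in U$. Its residuals are $e_k(A)=y_k-\hat m_A(\mathbf x_k)$. The \emph{learning curve} of the pair $(y,\mathcal A)$ is
\[
R(n_1)=E\,S^2\{e(A);U\setminus A\},\qquad 0\le n_1\le n,
\]
where $A$ is an SRSWOR of size $n_1$ from $U$. If a rule with residual variance $R$ were supplied from outside the survey, the difference estimator would have variance about $N^2R/n$. We call this the \emph{full-sample variance}.

For a function $h:[0,1]\to[0,\infty)$, let $\mathcal P(h)$ be the set of pairs with
\[
R(n_1)\le 1/h(n_1/n)\qquad\text{for all }0\le n_1\le n .
\]
Where $h$ vanishes, nothing is assumed. We call $h$ the \emph{precision curve}. No bound on the variance of $y$ itself is imposed.

\subsection{Procedures with $B$ fits}

A \emph{$B$-fit procedure} observes $s$ and $(y_k)_{k\in s}$, may randomize, and makes at most $B$ calls. In each call it names a set $A\subset s$ and receives $\hat m_A(\mathbf x_k)$ for all $k\in U$. It then reports an estimate $\hat Y$ or an interval $I$. It knows $N$, $n$, $h$ and the frame, and has no other access to $\mathcal A$.

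The second-phase design is thus unrestricted. A training set may depend on the observed $y_k$ and on all earlier fits, and the fits may be combined in any way. The single-partition estimator of \citet{riano2026} is a one-fit procedure. Both $B$-fold cross-fitting and the average over $B$ partitions are $B$-fit procedures. Refits made for variance estimation count toward the budget of an interval.

\subsection{Asymptotic framework and assumptions}

The following two conditions hold throughout.

\medskip\noindent\textbf{(A1)} \emph{(Design.)} $n\to\infty$ and $n/N\to0$, with $B$ and $h$ fixed.

\medskip\noindent\textbf{(A2)} \emph{(Precision curve.)} $h$ is bounded and nondecreasing, and $h(t)>0$ for some $t<1$.

\medskip\noindent Theorems~\ref{thm:var} and~\ref{thm:fixed} also use a shape condition.

\medskip\noindent\textbf{(A3)} \emph{(Concavity.)} $h$ is continuous and concave.

\medskip
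The minimax mean squared error, in units of $N^2/n$, is
\[
\mathcal R_n(B,h)=\frac{n}{N^2}\,\inf_{\hat Y}\ \sup_{\mathcal P(h)}E(\hat Y-Y)^2,
\]
where the infimum is over $B$-fit procedures.

Intervals require some control of the tails. Fix a constant $K>3$. Call a pair \emph{regular} if, for each $n_1\le n$, the kurtosis of $e(A)$ over $U\setminus A$ has expectation at most $K$, with $A$ as above. Kurtosis is the fourth central moment divided by the square of the second, and it is taken to be infinite for a constant vector. Regularity says nothing about accuracy or stability.

A sequence of interval procedures is \emph{honest} at level $1-\alpha$ if
\[
\liminf_{n}\ \inf_{\text{regular pairs}}\Pr(Y\in I)\ge1-\alpha .
\]
As usual in design-based inference, coverage is required whether or not the learner predicts well. With $z_\alpha=\Phi^{-1}(1-\alpha/2)$, define
\[
\mathcal L(B,h,\alpha)=\inf_{\text{honest}}\ \limsup_n\ \frac{\sqrt n}{2z_\alpha N}\,\sup E|I| .
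\]
Here the infimum is over honest sequences of $B$-fit procedures, and the supremum is over regular pairs in $\mathcal P(h)$. With this scaling, $\mathcal L^2$ is on the same scale as $\mathcal R_n$.

\section{The proposed estimators}
\label{sec:estimators}

Both procedures are built from the single-split estimator of \citet{sanguiao2021}. For disjoint $A,C\subset s$, put
\begin{equation}
\label{eq:split}
\hat Y(A,C)=\sum_{k\in A}y_k+\sum_{k\in U\setminus A}\hat m_A(\mathbf x_k)+(N-|A|)\,\bar e(A)_C .
\end{equation}

\subsection{The cyclic design}

Let $B=2r+1$ be odd, write
\[
f_B=\frac{B-1}{2B},
\]
and choose $f\in[f_B,1)$. Divide $s$ at random into blocks $C_1,\dots,C_B$ of size $b=\lfloor(1-f)n/(r+1)\rfloor$ and a remainder $C_0$. The condition $f\ge f_B$ ensures that $Bb\le n$. With the indices $1,\dots,B$ read cyclically, set
\[
A_j=C_0\cup C_{j-1}\cup\dots\cup C_{j-r},
\qquad
\hat Y_{\rm cyc}=\frac1B\sum_{j=1}^B\hat Y(A_j,C_j).
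\]
Each $A_j$ has size $n_1=n-(r+1)b\ge fn$. For $B=1$ this is a single split.

Rotating training windows have been used for other purposes in cross-fitting \citep{newey2018,peyrot2026}. The property needed here is that no two blocks help to train each other's rules.

\begin{proposition}
\label{prop:cyc}
For every population and algorithm, and $b\ge1$, the estimator $\hat Y_{\rm cyc}$ is exactly design-unbiased and
\[
V(\hat Y_{\rm cyc})\le\frac{N^2R(n_1)}{Bb}\Bigl\{1+\frac{(B-1)n}{N-n}\Bigr\}.
\]
\end{proposition}

Since $Bb/n\to2B(1-f)/(B+1)$, the best precision that this design guarantees is
\begin{equation}
\label{eq:Q}
Q_B(h)=\frac{2B}{B+1}\,\sup_{f_B\le f<1}(1-f)h(f).
\end{equation}
We use \eqref{eq:Q} as a definition for even $B$ as well.

\subsection{The nested design}

Choose $0\le t_1<\dots<t_B<t_{B+1}=1$ with $h(t_1)>0$. Put $s$ in random order, let $A_j$ consist of the first $\lceil t_jn\rceil$ units, and let $C_j=A_{j+1}\setminus A_j$. Write $\hat Y_j=\hat Y(A_j,C_j)$, and define
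\[
\hat\sigma_j^2=(N-|A_j|)^2\Bigl(\frac1{|C_j|}-\frac1{N-|A_j|}\Bigr)S^2\{e(A_j);C_j\},
\qquad
w_j=\frac{h(t_j)(t_{j+1}-t_j)}{P},
\]
where $P=\sum_jh(t_j)(t_{j+1}-t_j)$. The estimator and the interval are
\[
\hat Y_{\rm nest}=\sum_jw_j\hat Y_j,
\qquad
I_{\rm nest}=\Bigl\{\theta:\ \Bigl|\sum_j\sqrt{w_j}\,\frac{\hat Y_j-\theta}{\hat\sigma_j}\Bigr|\le z_\alpha\Bigr\}.
\]
If some $\hat\sigma_j$ is zero, take $I_{\rm nest}=\{\hat Y_{\rm nest}\}$. Studentizing each step separately follows the idea of \citet{luedtke2016}.

\begin{proposition}
\label{prop:nest}
The estimator $\hat Y_{\rm nest}$ is exactly design-unbiased. The coverage of $I_{\rm nest}$ tends to $1-\alpha$ uniformly over regular pairs. Uniformly over $\mathcal P(h)$,
\[
V(\hat Y_{\rm nest})\le\{1+o(1)\}\frac{N^2}{nP},
\qquad
E|I_{\rm nest}|\le\{1+o(1)\}\frac{2z_\alpha N}{\sqrt{nP}} .
\]
\end{proposition}

The best precision that this design guarantees is
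\begin{equation}
\label{eq:P}
P_B(h)=\sup_{0\le t_1\le\dots\le t_B\le t_{B+1}=1}\ \sum_{j=1}^Bh(t_j)(t_{j+1}-t_j).
\end{equation}
Zero terms in this sum correspond to fits that can be omitted. Geometrically, $P_B(h)$ is the largest area covered by $B$ rectangles of the form $[t_j,1]\times[0,h(t_j)]$. As $B$ grows, it increases to $\int_0^1h$.

\section{Minimax variance}
\label{sec:variance}

\begin{theorem}
\label{thm:var}
Assume (A1)--(A3). For every $B\ge1$,
\[
\liminf_n\mathcal R_n(B,h)\ge 1/Q_B(h).
\]
If $B$ is odd, then $\mathcal R_n(B,h)\to1/Q_B(h)$, and the cyclic design attains the limit. If $h$ is affine, the same limit holds for every $B$, and the nested design attains it.
\end{theorem}

For even $B$ and general concave $h$, the limit points of $\mathcal R_n$ therefore lie between $1/Q_B$ and $1/Q_{B-1}$.

The theorem has three consequences for concave curves. With one fit, nothing improves on the single split at the fraction maximizing $(1-f)h(f)$. In particular, pooling the training residuals into the correction cannot improve the worst case.

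Next, a training fraction above one half is never needed. Indeed $h(f)\le2f\,h(1/2)$ for $f\ge1/2$, so that $(1-f)h(f)\le h(1/2)/2$ there. For $h(f)=f^\beta$ with $0<\beta\le1$, the best fraction is $\max\{\beta/(1+\beta),f_B\}$.

Finally, the factor $(B+1)/(2B)=\frac12+\frac1{2B}$ has the form of the family $V_1+E_p(V_2)/B$ of \citet{riano2026}, with two equal components. The $1/B$ term is therefore not peculiar to independent partitions. It appears in a bound on every procedure.

A guarantee that starts at a given training size is not concave, but it can be handled through its concave majorant.

\begin{corollary}
\label{cor:var}
Let $h(t)=\mathbf 1(t\ge f)$ with $0<f<1$. If $f\le1/2$ and $B$ is odd, then
\[
\mathcal R_n(B,h)\to\max\Bigl\{1,\ \frac{B+1}{2B(1-f)}\Bigr\}.
\]
For every $B$ and every $f>f_B$, $\liminf_n\mathcal R_n(B,h)>1$.
\end{corollary}

Thus, for odd $B$, the full-sample variance can be guaranteed if and only if $f\le(B-1)/(2B)$. Three fits pay for training on a third of the sample, and five fits for two fifths.

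The reason for the lower bound is combinatorial. In the least favourable problem, information about $Y$ is attached to pairs of sampled units. A fit gives access only to pairs with one member inside its training set and one outside, and these form a complete bipartite graph. The next lemma limits how well $B$ such graphs, with arbitrary weights, can imitate the complete graph.

\begin{lemma}
\label{lem:inertia}
Let $W=\sum_{j=1}^B(a_jb_j^\top+b_ja_j^\top)$, where the real vectors $a_j$ and $b_j$ have disjoint supports for each $j$. Then, for every vector $v$,
\[
(v^\top Wv)^2\le\frac{B}{B+1}\,\|v\|^4\,\|W\|_F^2,
\]
where $\|\cdot\|_F$ is the Frobenius norm.
\end{lemma}

\section{Interval estimation}
\label{sec:intervals}

\subsection{A fixed confidence level}

\begin{theorem}
\label{thm:fixed}
Assume (A1)--(A3). For every $B\ge1$ and $\alpha\in(0,1)$,
\[
\frac1{Q_B(h)}\ \le\ \mathcal L(B,h,\alpha)^2\ \le\ \frac1{P_B(h)}\ \le\ \frac{4B^2}{3B^2+1}\cdot\frac1{Q_B(h)} .
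\]
If $B=1$ or $h$ is affine, then $\mathcal L(B,h,\alpha)^2=1/P_B(h)=1/Q_B(h)$.
\end{theorem}

At the 95\% level, as at any other, the nested interval is thus less than $16\%$ longer in the worst case than the best honest interval with the same budget. For a learning curve proportional to $1/n_1$ it is exactly minimax.

\subsection{High confidence}

One might expect the lower end of the bracket in Theorem~\ref{thm:fixed} to be the truth, since the cyclic estimator has that variance for odd $B$. At high confidence the upper end is the truth, and concavity plays no role. In the next two statements, $n\to\infty$ first, as in the definition of $\mathcal L$, and then $\alpha\to0$.

\begin{theorem}
\label{thm:high}
Assume (A1) and (A2). If $B=B(\alpha)$ satisfies $\log B=o(\log(1/\alpha))$, then
\[
\lim_{\alpha\to0}\ P_B(h)\,\mathcal L(B,h,\alpha)^2=1 .
\]
\end{theorem}

\begin{corollary}
\label{cor:high}
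Let $h(t)=\mathbf 1(t\ge f)$ with $0<f<1$, and suppose that $\limsup_{\alpha\to0}\log B/\log(1/\alpha)\le\beta<1$. Then
\[
\liminf_{\alpha\to0}\mathcal L(B,h,\alpha)^2\ge\frac{1-\beta}{1-f}.
\]
\end{corollary}

One split already gives $\mathcal L^2\le1/(1-f)$. With $\alpha^{-o(1)}$ fits it is therefore optimal to first order, and $\mathcal L\to1$ requires $B\ge\alpha^{-f+o(1)}$. For $f<1/2$, by contrast, Corollary~\ref{cor:var} recovers the full-sample variance with a fixed number of fits. Table~\ref{tab:values} compares the two laws.

\begin{table}[t]
\centering
\caption{Minimax variance, and minimax squared length as $\alpha\to0$, for a fixed odd number $B$ of fits.}
\label{tab:values}
\medskip
\begin{tabular}{lcc}
\toprule
Precision curve & $\lim_n\mathcal R_n$ & $\lim_{\alpha\to0}\mathcal L^2$\\
\midrule
$h(t)=t$ & $2(B+1)/B$ & $2(B+1)/B$\\
$h(t)=\min(2t,1)$ & $(B+1)/B$ & $4B/(3B-1)$\\
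$h(t)=\mathbf 1(t\ge1/3)$ & $3/2$ if $B=1$, otherwise $1$ & $3/2$\\
\bottomrule
\end{tabular}
\end{table}

The proof compares two learners. The first returns one fixed, accurate rule on all but a small proportion of the training sets of a given size. The second holds a long list of rules, and returns one whose residuals happen to have a misleading mean on the training set. When one rule in the list is misleading on the whole sample, the second learner answers a limited number of refits exactly as the first would. The length of the list makes this event much more likely than it is for a single rule, by an amount that cancels the evidence in the training units.

The list is a random code in the sense of \citet{shannon1948}. Comparing learners that agree on the calls actually made is in the spirit of \citet{kim2023}.

\begin{remark}[Other inputs]
The lower bounds also hold if a call may use altered responses, weights, repeated units, or imputed values for unsampled units. The learners in the proofs can be defined to return zero on any input that is not a genuine subset of the population data. The value of an unsampled unit has a continuous conditional law in both constructions, so it is guessed correctly with probability zero.
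\end{remark}

\section{Discussion}
\label{sec:discussion}

When only a learning curve is trusted, the best use of a budget of fits depends on what is to be reported. For a point estimate and a concave precision curve, an odd number of fits should rotate, with no two blocks training each other. For an interval that must hold whatever the learner does, nested training sets are close to optimal at every level for concave curves, and optimal at high confidence for all curves.

These are worst-case statements. The least favourable learners are artificial and are chosen together with the population. They show what cannot be deduced from a learning curve and a limited number of refits. Shorter intervals remain possible for an analyst who is prepared to assume convergence of the fitted rule, as in \citet{an2026}. Theorem~\ref{thm:high} uses honesty over inaccurate learners, whereas the lower bound in Theorem~\ref{thm:fixed} needs coverage only within $\mathcal P(h)$. We have not studied the finite-sample coverage of $I_{\rm nest}$.

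Several cases remain open. We have not found the exact variance for general concave curves with even $B$, nor for general nonconcave curves. At a fixed $\alpha$, the bracket in Theorem~\ref{thm:fixed} is not always closed. Corollary~\ref{cor:high} shows that $\alpha^{-f+o(1)}$ fits are necessary, and we do not claim that they suffice. A known bound on the variance of $y$ would let the Horvitz--Thompson estimator act as an extra, uncharged fit, which may change the constants. Unequal probabilities and nonvanishing sampling fractions are not covered.

\appendix
\section{Proofs}

\subsection{Preliminaries}

We use four standard facts.

\medskip\noindent\textbf{(P1)} \emph{(Simple random sampling.)} Let $C$ be an SRSWOR from $D$. Then $\bar e_C$ has mean $\bar e_D$ and variance $(1/|C|-1/|D|)S^2(e;D)$, and $ES^2(e;C)=S^2(e;D)$. If $s$ is divided at random into blocks of fixed sizes, then, given some of the blocks, each remaining block is an SRSWOR from the units of $U$ outside them. From \eqref{eq:split},
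\begin{equation}
\label{eq:error}
\hat Y(A,C)-Y=(N-|A|)\{\bar e(A)_C-\bar e(A)_{U\setminus A}\}.
\end{equation}

\medskip\noindent\textbf{(P2)} \emph{(Adaptive Gaussian observations.)} Let $\mu$ have a centred normal prior. Given $\mu$, let $X$ be normal with mean $\mu g$ and identity covariance. If the linear forms $\langle w,X\rangle$ are observed for $w$ in a subspace $\mathcal W$, the posterior of $\mu$ is normal. Its precision is the prior precision plus
\[
\sup_{0\ne w\in\mathcal W}\langle w,g\rangle^2/\|w\|^2 .
\]
This remains true when finitely many forms are chosen one after another from the earlier observations, with $\mathcal W$ their realized span. Indeed, each choice is a function of data already conditioned on.

\medskip\noindent\textbf{(P3)} \emph{(Normal posteriors.)} Suppose that, given the data, $Y$ is normal with variance at least $\sigma^2$. Let $Z$ be standard normal. Then, for every estimate $\hat Y$, interval $I$ and constant $T>0$,
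\[
E\min\{(\hat Y-Y)^2,T\sigma^2\}\ge\sigma^2E\min(Z^2,T),
\qquad
\Pr(Y\in I)\le E\,\psi(|I|/\sigma),
\]
where $\psi(u)=2\Phi(u/2)-1$. Both inequalities hold because a centred interval has the largest normal probability among intervals of its length. The function $\psi$ is increasing and concave on $[0,\infty)$, with $\psi(0)=0$.

\medskip\noindent\textbf{(P4)} \emph{(Normal vectors.)} (a) For $M$ independent $N(\mu,\sigma^2)$ values, $S^2/\sigma^2$ has mean $1$ and variance $2/(M-1)$. Their kurtosis has mean at most $3$ and variance at most $24/M$ \citep[Chap.~29]{cramer1946}.

(b) Let $u$ have $N$ independent $N(\mu,\sigma^2)$ entries, with $\sigma$ fixed. Under (A1), its variance and kurtosis over $U\setminus A$ converge in probability to $\sigma^2$ and $3$, uniformly over $|A|\le n$. To see this, note that the first eight empirical moments of $u-\mu$ converge. By Cauchy--Schwarz, deleting at most $n$ entries changes the first four by $O_p(\sqrt{n/N})$.

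\subsection{Proof of Proposition~\ref{prop:cyc}}

Put $D_j=\hat Y(A_j,C_j)-Y$. By (P1), $ED_j=0$ and $ED_j^2\le N^2R(n_1)/b$.

Take $i\ne j$. Since $B=2r+1$, one of the two blocks is absent from the other's training set. Say that $C_j\cap A_i=\emptyset$. Let $\mathcal F$ be generated by all blocks except $C_j$. Then $D_i$ is $\mathcal F$-measurable. Given $\mathcal F$, the block $C_j$ is an SRSWOR from $U'=U\setminus(s\setminus C_j)$, so
\[
E(D_j\mid\mathcal F)=(N-n_1)\{\bar e(A_j)_{U'}-\bar e(A_j)_{U\setminus A_j}\}.
\]
Given $A_j$, the set $U'$ is an SRSWOR of size $N-n+b$ from $U\setminus A_j$. Hence
\[
E\{E(D_j\mid\mathcal F)^2\}=\frac{(N-n_1)(n-n_1-b)}{N-n+b}\,R(n_1)\le\frac{Nn}{N-n}\,R(n_1).
\]
By Cauchy--Schwarz and $b\le n$,
\[
|E(D_iD_j)|\le\frac{N^2R(n_1)}{b}\cdot\frac n{N-n}.
\]
Summing over $i$ and $j$ and dividing by $B^2$ gives the result. \qed

\subsection{Proof of Proposition~\ref{prop:nest}}

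Let $\mathcal F_j$ be generated by $A_1,\dots,A_j$. By (P1), the errors $\hat Y_j-Y$ are martingale differences, and
\[
E(\hat Y_j-Y)^2=E\hat\sigma_j^2\le\frac{N^2R(|A_j|)}{|C_j|}.
\]
On $\mathcal P(h)$, monotonicity of $h$ then gives
\[
w_jE\hat\sigma_j^2\le\{1+o(1)\}\frac{N^2}{nP}.
\]
Unbiasedness and the variance bound follow, since $\sum_jw_j=1$.

A weighted harmonic mean is at most the corresponding arithmetic mean, so
\[
|I_{\rm nest}|=\frac{2z_\alpha}{\sum_jw_j/(\sqrt{w_j}\,\hat\sigma_j)}\le2z_\alpha\sum_jw_j\sqrt{w_j}\,\hat\sigma_j .
\]
Taking expectations and using $E\hat\sigma_j\le(E\hat\sigma_j^2)^{1/2}$ gives the length bound.

For coverage, take any sequence of regular pairs and put $T_j=(\hat Y_j-Y)/\hat\sigma_j$. We use the theorem of \citet{hajek1960}: the standardized mean of an SRSWOR is asymptotically normal if the numbers of sampled and unsampled units diverge and the Lindeberg condition holds.

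Bounded kurtosis implies the Lindeberg condition here. By Chebyshev's inequality, it also implies that the ratio of sample variance to population variance tends to one in probability. Both conclusions are uniform over residual vectors of kurtosis at most a constant $K'$, because they hold along every sequence of such vectors.

The kurtosis of $e(A_j)$ over $U\setminus A_j$ exceeds $K'$ with probability at most $K/K'$. Letting $K'\to\infty$, we obtain, for every real $u$,
\[
E\bigl|E(e^{iuT_j}\mid\mathcal F_j)-e^{-u^2/2}\bigr|\to0 .
\]
The variables $T_1,\dots,T_{j-1}$ are $\mathcal F_j$-measurable. Conditioning successively on $\mathcal F_B,\dots,\mathcal F_1$ shows that $\sum_j\sqrt{w_j}\,T_j$ converges in law to $N(0,1)$. \qed

\subsection{Proof of Lemma~\ref{lem:inertia}}

Disjointness of the supports gives $W$ a zero diagonal, and hence zero trace. The quadratic form of $W$ vanishes on the orthogonal complement of $a_1,\dots,a_B$, which has codimension at most $B$. Therefore $W$ has at most $B$ positive and at most $B$ negative eigenvalues.

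Let $\lambda$ be an eigenvalue of largest modulus. Replacing $W$ by $-W$ if necessary, assume $\lambda\ge0$. The negative eigenvalues sum to at most $-\lambda$, so their squares sum to at least $\lambda^2/B$. Thus $\|W\|_F^2\ge\lambda^2(1+1/B)$, while $|v^\top Wv|\le\lambda\|v\|^2$. \qed

\subsection{A least favourable distribution for concave curves}

\begin{lemma}
\label{lem:prior}
Assume (A1)--(A3) and let $\eps>0$. There is a random pair $(y,\mathcal A)$, independent of $s$, with the following properties.

(i) With probability tending to one, it is regular and belongs to $\mathcal P(h)$.

(ii) For every $B$-fit procedure there is a $\sigma$-field, containing all that the procedure observes, given which $Y$ is normal with variance at least
\[
\sigma_n^2=\frac{(N-n)^2}{n\{Q_B(h)+4\eps\}} .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to an affine curve.} Let $f^*\in[f_B,1)$ attain the supremum in \eqref{eq:Q}, and put $\phi(t)=(1-f^*)h(f^*)/(1-t)$. The function $\phi$ is convex, and $h\le\phi$ on $[f_B,1)$, with equality at $f^*$.

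If $f^*>f_B$, then $\phi'(f^*)$ lies between the one-sided derivatives of $h$ at $f^*$, and we take it as our slope. If $f^*=f_B$, we take the right derivative of $h$, which lies in $[0,\phi'(f^*)]$. In both cases the line $\ell_0$ through $(f^*,h(f^*))$ with this slope satisfies $\ell_0\ge h$ on $[0,1]$ and $\ell_0\le\phi$ on $[f_B,1)$. Thus $Q_B(\ell_0)=Q_B(h)$.

Define
\[
\ell(t)=\ell_0(t)+\eps(1+t)=a+\gamma t .
\]
Then $a,\gamma>0$ and $\ell\ge h+\eps$. Also $Q_B(\ell)\le Q_B(h)+2\eps$, because $2B(1-f)/(B+1)\le1$ for $f\ge f_B$.

Put $a_1=\min(a,\gamma/B)$ and $a_2=a-a_1$. The quadratic $(1-f)(a+\gamma f)$ peaks at $f=(\gamma-a)/(2\gamma)$, which is at least $f_B$ exactly when $a\le\gamma/B$. Evaluating \eqref{eq:Q} in the two cases gives
\begin{equation}
\label{eq:Qaffine}
Q_B(\ell)=a_2+\frac{B}{2(B+1)}\cdot\frac{(\gamma+a_1)^2}{\gamma}.
\end{equation}

\emph{Step 2: the random pair.} Let $\nu=\gamma/n$, and draw $\mu\sim N(0,1/(\eps n))$. Given $\mu$, draw the following independent normal variables, all with mean $\mu$:
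\begin{itemize}
\item $y_k$ with variance $1/\eps$, for each $k\in U$;
\item $z_k'$ and $z_k''$ with variances $1/a_1$ and $1/a_2$, for each $k\in U$, omitting $z_k''$ if $a_2=0$;
\item $z_{kl}=z_{lk}$ with variance $1/\nu$, for each unordered pair of distinct units.
\end{itemize}
On a training set $A$, the algorithm predicts $y_k$ for $k\in A$. For $k\notin A$ it predicts $y_k-e_k(A)$, where
\[
e_k(A)=\frac{a_1z_k'+a_2z_k''+\nu\sum_{l\in A}z_{kl}}{a+\nu|A|}.
\]
Once these variables have been drawn, the population and the algorithm are deterministic.

\emph{Step 3: proof of (i).} Fix $A$ and $\mu$. The residuals $e_k(A)$, $k\notin A$, involve disjoint sets of variables. They are therefore independent normal, with mean $\mu$ and variance $1/\ell(|A|/n)$.

By Minkowski's inequality, an average of identically distributed variables has variance no greater than that of one term. By (P4a), for each $n_1\le n$, the variable $\ell(n_1/n)R(n_1)$ thus has mean $1$ and variance $O(1/N)$. Likewise, the kurtosis averaged over training sets of size $n_1$ has mean at most $3$ and variance $O(1/N)$.

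We have $\ell\ge\{1+\eps/h(1)\}h$ and $K>3$. Chebyshev's inequality and a union bound over $n_1$ show that (i) fails with probability $O(n/N)$.

\emph{Step 4: what the procedure learns.} Condition on $s$ and on the procedure's own randomization. Reveal, in addition, the centred variables
\[
y_k-\mu,\quad z_k'-\mu,\quad z_k''-\mu,\quad z_{kl}-\mu\qquad(k\notin s,\ l\ne k).
\]
They are independent of $\mu$ and of all variables indexed within $s$, and they determine every prediction at an unsampled unit. Reveal also $z_k''$ for $k\in s$. The total is now $(N-n)\mu$ plus a known quantity.

The prior, the values $y_k$ on $s$ and the values $z_k''$ on $s$ together contribute $n(2\eps+a_2)$ to the precision of $\mu$. The only new content of a call on $A_j\subset s$ is
\begin{equation}
\label{eq:forms}
a_1z_k'+\nu\sum_{l\in A_j}z_{kl},\qquad k\in s\setminus A_j .
\end{equation}

Add an index $0$ to $s$, and define a symmetric array by $X_{kl}=\sqrt\nu\,z_{kl}$ and $X_{k0}=\sqrt{a_1}\,z_k'$ for $k,l\in s$. Let $v_k=1$ for $k\in s$ and $v_0=\sqrt{a_1/\nu}$. Given $\mu$, the entries above the diagonal are independent, with unit variance and means $\mu\sqrt\nu\,v_kv_l$.

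Let $v^{(j)}$ equal $v$ on $A_j\cup\{0\}$ and zero elsewhere. The form \eqref{eq:forms} is $\sqrt\nu\sum_lv^{(j)}_lX_{kl}$. Every linear combination of the forms from the $B$ calls can therefore be written as $\sum_{k<l}W_{kl}X_{kl}$, where
\[
W=\sum_{j}\bigl(b_jv^{(j)\top}+v^{(j)}b_j^\top\bigr)
\]
and $b_j$ is supported on $s\setminus A_j$. This combination has mean $\mu\sqrt\nu\,v^\top Wv/2$ and variance $\|W\|_F^2/2$.

By (P2) and Lemma~\ref{lem:inertia}, whichever sets are chosen, the calls add to the precision of $\mu$ at most
\[
\frac\nu2\cdot\frac B{B+1}\,\|v\|^4=n\,\frac B{2(B+1)}\cdot\frac{(\gamma+a_1)^2}{\gamma}.
\]
Here we used $\|v\|^2=n(1+a_1/\gamma)$. By \eqref{eq:Qaffine}, the posterior precision of $\mu$ is at most $n\{2\eps+Q_B(\ell)\}\le n\{Q_B(h)+4\eps\}$. This proves (ii).
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:var} and Corollary~\ref{cor:var}}

Let $\Omega$ be the event in Lemma~\ref{lem:prior}(i). For any $B$-fit estimator and any $T>0$, (P3) gives
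\[
\sup_{\mathcal P(h)}E(\hat Y-Y)^2\ \ge\ E\bigl[\min\{(\hat Y-Y)^2,T\sigma_n^2\}\mathbf 1_\Omega\bigr]\ \ge\ \sigma_n^2\{E\min(Z^2,T)-T\Pr(\Omega^c)\}.
\]
Let $n\to\infty$, then $T\to\infty$, then $\eps\to0$. This proves the lower bound.

For odd $B$, Proposition~\ref{prop:cyc} with $f=f^*$ gives the matching upper bound, because $R(n_1)\le1/h(n_1/n)\le1/h(f^*)$.

Now let $h$ be affine and $B$ arbitrary. Write $f^*=c+(1-c)f_B$ with $c\in[0,1)$, and take $t_j=c+(1-c)(j-1)/B$. These points have mean $f^*$, so the sum in \eqref{eq:P} equals
\[
(1-c)h(f^*)=\frac{2B}{B+1}(1-f^*)h(f^*)=Q_B(h).
\]
Proposition~\ref{prop:nest} gives the upper bound. The same calculation shows that $P_B(h)\ge Q_B(h)$ for affine $h$.

For Corollary~\ref{cor:var}, put $h^*(t)=\min(t/f,1)\ge h(t)$. Then $\mathcal P(h^*)\subset\mathcal P(h)$, so $\liminf_n\mathcal R_n(B,h)\ge1/Q_B(h^*)$.

If $f\le1/2$, the supremum defining $Q_B(h^*)$ is attained at $\max(f,f_B)$, and
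\[
Q_B(h^*)=\min\Bigl\{1,\ \frac{2B(1-f)}{B+1}\Bigr\}.
\]
At that fraction $h=h^*$, so for odd $B$ the cyclic design attains the bound on $\mathcal P(h)$. If $f>1/2$, the supremum is attained at $1/2$, and $Q_B(h^*)=B/\{2f(B+1)\}<1$. In both cases $Q_B(h^*)<1$ whenever $f>f_B$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Take an honest sequence, and let $L_n$ be its largest expected length over regular pairs in $\mathcal P(h)$. Under the distribution of Lemma~\ref{lem:prior}, honesty, (P3) and Jensen's inequality give
\[
1-\alpha-o(1)\le\Pr(Y\in I)\le E\,\psi(|I|\mathbf 1_\Omega/\sigma_n)+\Pr(\Omega^c)\le\psi(L_n/\sigma_n)+o(1).
\]
Thus $L_n\ge\{2z_\alpha-o(1)\}\sigma_n$. Letting $\eps\to0$ proves the first inequality. The second is Proposition~\ref{prop:nest}.

For the third, $P_1=Q_1$ by definition, so let $B\ge2$. Concavity gives $h(t)\ge h(f^*)t/f^*$ for $t\le f^*$. Choosing $t_j=jf^*/B$ in \eqref{eq:P}, we get
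\[
P_B(h)\ge h(f^*)(1-f^*+f^*f_B).
\]
Since $f^*/(1-f^*)\ge(B-1)/(B+1)$,
\[
\frac{P_B(h)}{Q_B(h)}\ge\frac{B+1}{2B}\Bigl(1+\frac{B-1}{B+1}\cdot\frac{B-1}{2B}\Bigr)=\frac{3B^2+1}{4B^2}.
\]
The cases of equality follow from $P_1=Q_1$ and from $P_B\ge Q_B$ for affine $h$. \qed

\subsection{A lower bound for curves below a step function}

\begin{lemma}
\label{lem:list}
Let $0\le t_1<\dots<t_J<1$ and $d_1,\dots,d_J>0$. Put $g(t)=\sum_{i:\,t_i\le t}d_i$, suppose that $h\le g$, and let $\eps\in(0,1)$. There is a constant $c_0$, depending only on $g$ and $\eps$, with the following property. For all $B$, $\alpha$ and $x>1$ such that
\begin{equation}
\label{eq:cond}
\frac{x^2}2\{P_B(g)+\eps\}+c_0x+J\log B<\log(1/\alpha),
\end{equation}
we have $z_\alpha\,\mathcal L(B,h,\alpha)\ge(1-\eps)(x-1)$.
\end{lemma}

\begin{proof}
Put $d_0=\eps$ and $D_j=d_0+\dots+d_j$. Choose $\Gamma$, depending only on $g$ and $\eps$, so large that
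\begin{equation}
\label{eq:Gamma}
\frac{J+1}{\Gamma^2}\le\frac\eps6,
\qquad
\frac1{D_j}+\frac{2J}{\Gamma^2\eps}<\frac1{g(t_j)}\quad(1\le j\le J).
\end{equation}
This is possible because $D_j=g(t_j)+\eps$. The \emph{level} of a set $A$ is the number of indices $i\ge1$ with $t_i\le|A|/n$.

\emph{Step 1: a family of random pairs.} A \emph{vector of type $i$} has $N$ independent $N(\mu,1/d_i)$ entries. Say that such a vector $z$ \emph{passes} on $A$ if
\[
\sqrt{d_i}\,\Bigl|\sum_{k\in A}z_k\Bigr|\le\Gamma\sqrt{|A|}.
\]
This test does not involve $\mu$.

Given $\mu$ and integers $M_1,\dots,M_J\ge1$, let $y=z_0$ be a vector of type $0$. For each $i\ge1$, draw a list of $M_i$ vectors of type $i$. All these vectors are independent of one another and of $s$.

On a training set $A$ of level $j$, the algorithm looks in each of the lists $1,\dots,j$ for the first member that passes on $A$. If it finds members $z_1,\dots,z_j$ in all of them, it predicts $y-u$, where
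\[
u=\frac1{D_j}\sum_{i=0}^jd_iz_i .
\]
Otherwise it predicts zero.

The residual vector is always one of finitely many vectors with independent, identically distributed normal entries. Their variances are $1/D_j$ when the search succeeds and $1/\eps$ when it fails. For fixed list sizes, (P4b) shows that the pair is regular with probability tending to one. Also
\begin{equation}
\label{eq:Ymu}
Y/N=\mu+O_p(N^{-1/2})=\mu+o_p(n^{-1/2}).
\end{equation}

\emph{Step 2: the reference pair.} Take $\mu=0$ and $M_1=\dots=M_J=1$. With probability tending to one,
\[
d_i\{S^2(z_i;U)+n\,\bar z_{i,U}^{\,2}\}\le2\qquad\text{for all }i .
\]
On this event, (P1) and Chebyshev's inequality show that, for a simple random training set of any size $n_1\le n$, the search fails with probability at most $2J/\Gamma^2$.

By (P4b) and \eqref{eq:Gamma}, we then have $R(n_1)\le1/g(n_1/n)$ for all sizes of positive level, with probability tending to one. At level zero $h$ vanishes and there is no constraint. Hence the reference pair is regular and lies in $\mathcal P(h)$ with probability tending to one.

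Fix an honest sequence of $B$-fit procedures. When every list has one member, let $\mathcal D$ consist of $s$, the procedure's randomization, and the values
\[
z_{ik}\quad(k\in s,\ 0\le i\le J),
\qquad
z_{ik}-z_{0k}\quad(k\notin s,\ 1\le i\le J).
\]
The calls, their answers and the reported interval are functions of $\mathcal D$, and these functions do not depend on $\mu$. Write $\Pr_\mu$ for the law of $\mathcal D$. The differences outside $s$ have a law free of $\mu$, so
\begin{equation}
\label{eq:LR}
\frac{d\Pr_\mu}{d\Pr_0}=\exp\Bigl(\mu\sum_{i=0}^Jd_i\sum_{k\in s}z_{ik}-\frac{n\mu^2D_J}2\Bigr).
\end{equation}

\emph{Step 3: an event to be imitated.} Put $\theta=(x-1)N/\sqrt n$. We claim that
\begin{equation}
\label{eq:claim}
\Pr\nolimits_0\{I\subset(-\theta,\infty)\}<\eps/3\quad\text{for all large }n .
\end{equation}
Suppose that this fails along a subsequence. By \eqref{eq:Gamma}, all of $z_0,\dots,z_J$ pass on $s$ with $\Pr_0$-probability at least $1-\eps/6$. The positive levels of the calls form a subset of $\{1,\dots,J\}$ with at most $B$ elements. Along a further subsequence there is therefore one such set $\Lambda$ for which
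\[
G=\bigl\{I\subset(-\theta,\infty);\ z_0,\dots,z_J\text{ pass on }s;\ \text{the set of positive levels called is }\Lambda\bigr\}
\]
satisfies $\Pr_0(G)\ge2^{-J}\eps/6$.

From now on let $\mu=-x/\sqrt n$, and put $\Delta=\Gamma\sum_{i=0}^J\sqrt{d_i}$. Since all vectors pass on $s$ when $G$ occurs, \eqref{eq:LR} gives
\begin{equation}
\label{eq:PG}
\Pr\nolimits_\mu(G)\ge\frac{\eps}{6\cdot2^J}\exp\Bigl(-\frac{x^2D_J}2-x\Delta\Bigr).
\end{equation}

For $i\ge1$, let $\tau_i=\min\{t_j:j\in\Lambda,\ j\ge i\}$, with $\tau_i=1$ if this set is empty. On $G$, every call of level at least $i$ has size at least $\tau_in$. Slicing the union of the rectangles $[t_j,1]\times[0,g(t_j)]$, $j\in\Lambda$, into horizontal strips gives
\begin{equation}
\label{eq:area}
\sum_{i=1}^Jd_i(1-\tau_i)\le P_B(g).
\end{equation}

\emph{Step 4: long lists.} By the normal tail bound, a vector of type $i$ passes on a fixed set of size at least $\tau_in$ with probability at most
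\[
p_i=\exp\bigl\{-\tfrac12(x\sqrt{d_i\tau_i}-\Gamma)_+^2\bigr\}.
\]
Consider the random pair of Step~1 with this $\mu$ and with
\[
M_i=1+\Bigl\lfloor\frac1{2J(B+1)p_i}\Bigr\rfloor .
\]
These list sizes do not depend on $n$.

Let $c=(c_1,\dots,c_J)$ select one member from each list. Form $\mathcal D_c$ from $s$, the randomization, $z_0$ and the selected members. It has law $\Pr_\mu$, and it determines a sequence of calls as in Step~2. Let $E_c$ be the event that
\begin{itemize}
\item $\mathcal D_c\in G$, and
\item for each $i$, no other member of list $i$ passes on $s$, or on any set of level at least $i$ in that sequence of calls.
\end{itemize}
The unselected members are independent of $\mathcal D_c$. Given $\mathcal D_c\in G$, the second requirement therefore fails with probability at most
\[
\sum_{i=1}^J(M_i-1)(B+1)p_i\le\tfrac12 .
\]
Hence $\Pr(E_c)\ge\Pr_\mu(G)/2$.

The events $E_c$ are disjoint, because on $E_c$ the member $c_i$ is the only one in list $i$ that passes on $s$. Moreover, on $E_c$ the actual run of the procedure coincides with the run determined by $\mathcal D_c$. This follows by induction over the calls: on each set called, only the selected members can pass, so the algorithm answers as it would if the lists contained nothing else.

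Thus $I\subset(-\theta,\infty)$ on $\bigcup_cE_c$. By \eqref{eq:Ymu}, however, $Y<-\theta$ with probability tending to one. The pair is regular with probability tending to one, so honesty implies, along our subsequence,
\begin{equation}
\label{eq:alpha}
\alpha+o(1)\ge\sum_c\Pr(E_c)\ge\tfrac12\Pr\nolimits_\mu(G)\prod_{i=1}^JM_i .
\end{equation}

\emph{Step 5: conclusion.} The inequality $(u-\Gamma)_+^2\ge u^2-2u\Gamma$, valid for $u\ge0$, and $B+1\le2B$ give
\[
\sum_{i=1}^J\log M_i\ge\frac{x^2}2\sum_{i=1}^Jd_i\tau_i-x\Delta-J\log(4JB).
\]
Combine this with \eqref{eq:PG}, \eqref{eq:area} and \eqref{eq:alpha}, and let $n\to\infty$. The result is
\[
\log(1/\alpha)\le\frac{x^2}2\{P_B(g)+\eps\}+2x\Delta+J\log(4JB)+\log(12\cdot2^J/\eps).
\]
Since $x>1$, this contradicts \eqref{eq:cond} for
\[
c_0=2\Delta+J\log(4J)+\log(12\cdot2^J/\eps).
\]
So \eqref{eq:claim} holds. The same argument with $\mu=x/\sqrt n$ gives $\Pr_0\{I\subset(-\infty,\theta)\}<\eps/3$ for all large $n$.

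Under the reference distribution, the interval therefore has length at least $2\theta$ with probability at least $1-2\eps/3$. By Step~2, for large $n$, this event occurs together with regularity and membership of $\mathcal P(h)$ with probability at least $1-\eps$. The largest expected length over such pairs is then at least $2(1-\eps)\theta$, which is the assertion.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:high} and Corollary~\ref{cor:high}}

Proposition~\ref{prop:nest} gives $P_B(h)\mathcal L^2\le1$ for all $B$ and $\alpha$.

For the reverse inequality, fix $\eps\in(0,1)$ and an integer $H\ge h(1)/\eps$. Put $g(t)=h\{(\lfloor Ht\rfloor+1)/H\}$ for $t<1$, and $g(1)=h(1)$. Then $g\ge h$, and $g$ has the form required in Lemma~\ref{lem:list}, with $J\le H$.

The rectangles defining $P_B(g)$ may be taken to start at multiples of $1/H$. Shifting them to the right by $1/H$ and cutting them at $t=1$ gives rectangles admissible for $h$, and loses area at most $h(1)/H$. Hence, for every $B$,
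\[
P_B(g)\le P_B(h)+\eps .
\]

Take
\[
x^2=\frac{2(1-\eps)\log(1/\alpha)}{P_B(h)+2\eps}.
\]
Then $x$ is of order $\sqrt{\log(1/\alpha)}$, uniformly in $B$. Since $\log B=o(\log(1/\alpha))$, condition \eqref{eq:cond} holds for all small $\alpha$. Using $z_\alpha^2\sim2\log(1/\alpha)$ and $P_B(h)\ge P_1(h)>0$, Lemma~\ref{lem:list} gives
\[
\liminf_{\alpha\to0}P_B(h)\mathcal L^2\ge(1-\eps)^3\,\frac{P_1(h)}{P_1(h)+2\eps}.
\]
Letting $\eps\to0$ proves the theorem.

For the corollary, apply Lemma~\ref{lem:list} with $g=h$, so that $J=1$ and $P_B(g)=1-f$. For $0<\eps<1-\beta$, the choice
\[
x^2=\frac{2(1-\beta-\eps)\log(1/\alpha)}{1-f+\eps}
\]
satisfies \eqref{eq:cond} for all small $\alpha$. Letting $\alpha\to0$ and then $\eps\to0$ gives the stated bound. \qed

\end{document}
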